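# Choosing the Sample Size from Observed Compliance under Covariate-Adaptive Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the sample size of a randomized controlled trial (RCT) may respond to the compliance observed in that same trial. We work in the covariate-adaptive randomization (CAR) framework of Bugni and Gao (2023) and test hypotheses on the local average treatment effect (LATE). We use the Anderson–Rubin form of their "fully saturated" test, with its usual critical value. Recruitment continues until the sample size reaches a target that depends on the estimated share of compliers.

If the reciprocal of the target is concave, the two-sided test controls asymptotic size uniformly, however weak the instrument. If the reciprocal is affine, the test is asymptotically exact. Concavity is also necessary for a target rule to be valid at all scales. More generally, in the limit experiment, every valid stopping rule based on the first stage has an expected reciprocal sample size that is concave in the share of compliers.

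In particular, the sample may be inflated by the inverse of the compliance rate, but by no higher power. The inverse square, which the asymptotic variance formula recommends, has asymptotic size one.

KEYWORDS: Covariate-adaptive randomization, imperfect compliance, sample size re-estimation, optional stopping, weak instruments.

JEL classification codes: C12, C26, C93

## 1 Introduction

This paper considers the choice of sample size in an RCT with CAR whose participants need not follow their assignment. Bugni and Gao (2023) show that the "fully saturated" (SAT) instrumental variable estimator of the LATE has an asymptotic variance of the form

$$V_{\rm sat}=\Omega/P(C)^2, \tag{1.1}$$

where $P(C)$ is the share of compliers. They use this formula to choose the randomization scheme, the strata, and the treatment propensity, taking the sample size as given.

The formula also suggests how to choose the sample size. Take-up is often observed long before outcomes, and a researcher who sees half the expected take-up can restore the planned precision by quadrupling the sample. This looks harmless, since no outcome has been examined. But take-up is endogenous, so its sampling error is correlated with that of the test statistic. For a fixed population with $P(C)>0$, the effect vanishes asymptotically (Anscombe, 1952). It does not vanish uniformly when compliance may be low, which is when the adjustment is wanted. Which adjustments can be made without changing the test?

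We pose this question for the Anderson and Rubin (1949) (AR) version of the SAT test, which is robust to weak instruments when the sample size is fixed. Suppose that the researcher aims for $1/g(x)$ participants when the estimated share of compliers is $x$. Section 3 shows that the test is uniformly valid whenever $g$ is concave, and asymptotically exact when $g$ is affine. For example, one may recruit until the estimated *number* of compliers reaches a fixed level and then ignore the stopping rule.

Section 4 gives two converses. The first covers arbitrary stopping rules based on the first stage in the limit experiment. Validity at a single significance level, under arbitrarily mild endogeneity, forces the expected reciprocal sample size to be concave in the compliance rate. Halving compliance can therefore at most double the harmonic mean of the sample size. The second converse shows that concavity characterizes the valid target rules in the RCT itself.

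Section 5 turns to design. A minimum sample size is harmless, while a budget cap can raise the size of a 5% test to about 7.5%. Monitoring the strata separately, rather than in aggregate, can raise it toward one.

Recent work on the LATE under CAR (Jiang et al., 2022; Bai et al., 2025) and on AR inference in experiments (Aronow et al., 2024) holds the sample size fixed. So does the literature on screening completed studies by their first stage (Andrews et al., 2019; Angrist and Kolesár, 2024). Confidence sequences allow any stopping rule in exchange for larger critical values (Howard et al., 2021). Oprescu et al. (2025) develop them for experiments with noncompliance, with estimated compliance scores bounded away from zero.

The closest work in spirit concerns clinical trials. Proschan and Hunsberger (1995) quantify the size inflation caused by sample size re-estimation, Cui et al. (1999) remove it by reweighting, and Chen et al. (2004) identify increases after which the conventional test remains valid. There the monitored statistic is the test statistic, and the null hypothesis fixes its drift. Here both its drift and its correlation with the test statistic are nuisance parameters.

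Two of our tools are classical. Shuster (1968) found the chi-square property of Brownian passage times to a line. Differentiating moments of a stopping time with respect to the drift is a standard device (Liptser and Shiryaev, 2001, Chapter 17), related to the approximate corrections of Woodroofe (1986). To our knowledge, the inequality for convex stopping regions in Lemma A.3 and the characterization of valid recruitment rules are new.

Section 2 introduces the framework, Sections 3–5 present the results, and Section 6 concludes. The appendix contains the proofs.

## 2 Setup and notation

Participants $i=1,2,\dots$ arrive in sequence. Participant $i$ has a stratum $S_i$ in a finite set $\mathcal S$, an assignment $A_i\in\{0,1\}$, a decision $D_i=D_i(A_i)\in\{0,1\}$, and an outcome $Y_i=Y_i(D_i)$. Let $C=\{D(1)>D(0)\}$, $c\equiv P(C)$, and $\beta\equiv E[Y(1)-Y(0)|C]$. We test $H_0:\beta=\beta_0$ against $\beta\ne\beta_0$ at level $\alpha\in(0,1)$, and write $z\equiv z_{1-\alpha/2}$.

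Let $U\equiv Y-\beta_0D$, with value $U(a)\equiv Y(D(a))-\beta_0D(a)$ under assignment $a$. Let $p(s)\equiv P(S=s)$, and let $\pi_A(s)\in(0,1)$ be the target propensity. For a linear combination $\xi$ of $D$ and $U$, define $\theta_\xi(s)\equiv E[\xi(1)-\xi(0)|S=s]$, $\theta_\xi\equiv\sum_sp(s)\theta_\xi(s)$, and

$$\Omega(\xi)\equiv\sum_{s\in\mathcal S}p(s)\left[\frac{V[\xi(1)|S=s]}{\pi_A(s)}+\frac{V[\xi(0)|S=s]}{1-\pi_A(s)}+(\theta_\xi(s)-\theta_\xi)^2\right]. \tag{2.1}$$

The correlation between $U$ and $D$ induced by this quadratic form is denoted by $\rho$. It measures the endogeneity of take-up.

**Assumption 2.1.** The vectors $W_i=(Y_i(1),Y_i(0),D_i(1),D_i(0),S_i)$ are i.i.d. with distribution $Q$, the potential outcomes have finite second moments, and

- (a) $p(s)>0$ for all $s$,
- (b) $D(1)\ge D(0)$ and $c>0$,
- (c) $\Omega(U)>0$, and $E[(U(a)-E[U(a)|S])^4|S=s]\le M\,\Omega(U)^2$ for all $(a,s)$, where $M\ge1$ is a constant.

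Among the first $n$ participants, let $n(s)$ count those in stratum $s$, and let $n_a(s)$ count those who also have assignment $a$.

**Assumption 2.2.** The assignment mechanism satisfies

- (a) $(A_i)_{i\ge1}\perp(W_i)_{i\ge1}\mid(S_i)_{i\ge1}$,
- (b) $n_1(s)/n(s)\to\pi_A(s)$ a.s. for all $s$.

This covers simple randomization and permuted blocks within strata. Throughout, $M$, $p(\cdot)$, and the assignment mechanism are held fixed. All other features of $Q$ may vary along sequences, and $c$ may tend to zero. Assumption 2.1 gives $\theta_D=c$. Under $H_0$, $\theta_U=0$ and $\Omega(U)$ is the numerator in (1.1).

Let $\bar\xi_n(a,s)$ be the sample mean of $\xi$ in cell $(a,s)$, and set

$$\Delta_n(\xi)\equiv\sum_{s\in\mathcal S}n(s)\,[\bar\xi_n(1,s)-\bar\xi_n(0,s)],$$

with $\Delta_n\equiv0$ while some cell is empty. The estimators of Bugni and Gao are $\hat c_n=\Delta_n(D)/n$ and $\hat\beta_{\rm sat}=\Delta_n(Y)/\Delta_n(D)$. With $\hat\Omega_n$ the sample analog of (2.1), the AR statistic is

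$$T_n\equiv\frac{\Delta_n(U)}{\sqrt{n\hat\Omega_n(U)}}=\frac{\sqrt n\,\hat c_n(\hat\beta_{\rm sat}-\beta_0)}{\sqrt{\hat\Omega_n(U)}},$$

and $T_n\equiv 0$ if the first ratio is undefined. The test rejects when $|T_n|>z$. It differs from their SAT test only in evaluating the variance at $\beta_0$ rather than at $\hat\beta_{\rm sat}$.

A *target rule* consists of a minimum sample size $n_0\geq 1$ and a function $g:\mathbb R\to[-\infty,\infty)$ that is nondecreasing, right-continuous, and positive on $(0,\infty)$. Recruitment ends at

$$N\equiv\min\{n\ge n_0:\ n\,g(\hat c_n)\ge1\}. \tag{2.2}$$

Since $\hat c_n\to c>0$ a.s., $N$ is finite a.s.

**Example 2.1 (Fixed sample size).** A constant $g$ gives the usual design.

**Example 2.2 (Complier count).** With $g(x)=x/h$, recruitment ends when the estimated number of compliers, $n\hat c_n$, reaches $h$.

**Example 2.3 (Power rules).** The researcher plans for $\kappa$ participants and a compliance rate $\delta$. The trial ends once $\hat c_n>0$ and

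$$n\ge\kappa\max\{1,(\delta/\hat c_n)^\gamma\},$$

where $\gamma>0$. Formula (1.1) suggests $\gamma=2$.

## 3 Concave recruitment rules

Our first result shows that a concave rule requires no correction. Both the population and the rule may change along the sequence, so the conclusion is uniform in both.

**Theorem 3.1 (Validity).** *Consider a sequence of distributions $Q_k$ satisfying $H_0$ and Assumptions 2.1–2.2, and a sequence of target rules $(g_k,n_{0,k})$ with $n_{0,k}\Omega_k(D)\to\infty$. If every $g_k$ is concave, then for every $\alpha\in(0,1)$,*

$$\limsup_{k\to\infty}P(|T_N|>z)\le\alpha.$$

For affine rules, the inequality becomes an equality, provided that the minimum sample size is negligible.

**Theorem 3.2 (Exactness).** *In Theorem 3.1, suppose that $g_k(x)=u_k+v_kx$ with $u_k,v_k\ge0$ and $n_{0,k}(u_k+v_k)\to0$. Then $T_N^2\overset d\to\chi^2_1$.*

We make three comments on these results. First, the condition $n_0\Omega(D)\to\infty$ serves only to make the first stage approximately normal. It puts no lower bound on $c$. For instance, it holds whenever $n_0\to\infty$ and always takers and never takers both have non-vanishing shares in some stratum.

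Second, $N$ does not depend on $\beta_0$. Inverting the test therefore gives a confidence set with uniform asymptotic coverage.

Third, the results do not come from asymptotic normality. Under the complier count rule with $\rho=1$ and negligible compliance, $T_N$ converges to the *absolute value* of a standard normal variable. Affine rules move probability from one tail to the other and preserve the sum.

A concave $g$ has a convex stopping region in the plane of $(n,n\hat c_n)$. Lemma A.3 shows that, for each critical value, such a region is dominated path by path by a suitable half-plane. The half-plane depends on the unknown $c$, but it is used only in the proof.

## 4 Necessity of concavity

### 4.1 Arbitrary stopping rules

Lemma A.1 leads to the following limit experiment under weak instrument sequences (Staiger and Stock, 1997). The rescaled first stage is $X(t)=\mu t+B(t)$, where $B$ is a Brownian motion, $t$ is the rescaled sample size, and $\mu>0$ is the rescaled share of compliers. If recruitment ends at $\tau$, the AR statistic under $H_0$ is

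$$T=\rho R+\sqrt{1-\rho^2}\,Z,\qquad R\equiv B(\tau)/\sqrt\tau, \tag{4.1}$$

where $Z\sim N(0,1)$ is independent of $R$. Let $\Psi(\mu,\rho)\equiv P_\mu(|T|>z)$.

In the next result, $\tau$ may depend on the whole history of $X$ and on an independent randomization device.

**Theorem 4.1 (Limit on adaptation).** *Let $\tau$ be a stopping time with $0<\tau<\infty$ a.s. and $f(\mu)\equiv E_\mu[1/\tau]<\infty$ for all $\mu>0$. Fix $\alpha\in(0,1)$ and $\rho_0\in(0,1]$.*

*(a) If $\Psi(\mu,\rho)\le\alpha$ for all $\mu>0$ and $|\rho|\le\rho_0$, then $f$ is concave. Consequently, the harmonic mean sample size $H\equiv1/f$ satisfies*

$$H(\mu/r)\le r\,H(\mu)\quad\text{for all }\mu>0,\ r\ge1. \tag{4.2}$$

*(b) If $P_\mu(T>z)$ and $P_\mu(T<-z)$ are both at most $\alpha/2$ for all such $(\mu,\rho)$, then $E_\mu[\tau^{-1/2}]$ does not depend on $\mu$.*

The factor $r$ in (4.2) is sharp. The complier count rule is exact and has $f(\mu)=\mu/h+1/h^2$, the reciprocal moment of an inverse Gaussian variable. Hence $H(\mu/r)/H(\mu)\to r$ as $h\to\infty$. Maintaining precision would require the factor $r^2$.

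Part (b) shows that the freedom to adapt belongs to the two-sided test. A rule that systematically enlarges the sample as compliance falls must distort a one-sided test.

### 4.2 A characterization of target rules

We now return to the RCT. Call $G:[0,\infty)\to[0,1]$ a *shape* if it is continuous, nondecreasing, and positive on $(0,\infty)$. Given a reference sample size $\kappa$ and a reference compliance rate $\delta$, a shape defines the rule

$$N=\min\{n:\ \hat c_n\ge0,\ nG(\hat c_n/\delta)\ge\kappa\}.$$

Let $\mathcal Q_\kappa$ be the set of distributions that satisfy $H_0$, Assumption 2.1, and $\Omega(D)\ge\kappa^{-1/2}$. Define

$$\mathrm{AsySz}(G)\equiv\limsup_{\kappa\to\infty}\ \sup_{\delta\in(0,1]}\ \sup_{Q\in\mathcal Q_\kappa}P(|T_N|>z).$$

The supremum over $\delta$ allows the planned first stage to have any strength.

**Theorem 4.2 (Characterization).** *Let Assumption 2.2 hold and fix $\alpha\in(0,1)$. A shape $G$ satisfies $\mathrm{AsySz}(G)\le\alpha$ if and only if it is concave.*

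The criterion is the same for every significance level, stratification, propensity, and CAR mechanism. The theorem does not say that every non-concave rule causes a large distortion. The next section gives magnitudes in the leading cases.

## 5 Designing an RCT with a flexible sample size

### 5.1 Choosing the exponent

Example 2.3 corresponds to $G_\gamma(x)=\min\{1,x^\gamma\}$.

**Theorem 5.1 (Power rules).** *Under Assumption 2.2, $\mathrm{AsySz}(G_\gamma)\le\alpha$ if and only if $\gamma\le1$. For $1<\gamma\le2$,*

$$\mathrm{AsySz}(G_\gamma)\ \ge\ P\Big(\sup_{0<t<1}B(t)/t^{1-1/\gamma}>z\Big).$$

*In particular, $\mathrm{AsySz}(G_2)=1$.*

In the limit, the rule with $\gamma=2$ amounts to recruiting until a positive first stage has an $F$ statistic above a threshold. Its worst case combines very low compliance with very long recruitment.

The boundary $\gamma=1$ has an economic interpretation. Suppose that the researcher trades the $q$-th power of the standard error against a constant cost per participant, treating $\Omega$ as given. By (1.1), the best sample size is proportional to $c^{-2q/(q+2)}$. The corresponding power rule is therefore valid exactly when $q\le2$. This includes interval length and squared error.

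### 5.2 Choosing a floor and a cap

Theorem 3.1 allows any sufficiently large minimum sample size. A maximum sample size $\bar n$ is different, because it replaces $g$ by $\max\{g,1/\bar n\}$ and creates a convex kink.

To see the effect, consider the capped complier count rule $\tau=\min\{\sigma,1\}$ in the limit experiment, where $\sigma$ is the first time that $X$ reaches $z$. At $\rho=1$ and $\mu=0$, the reflection principle gives

$$\Psi=P(\sigma<1)+P(\sigma>1,\,B(1)<-z)=\tfrac32\alpha-\Phi(-3z).$$

This is also the limit as $\mu\downarrow0$, since $\tau$ is bounded and $|R|$ has no atom at $z$. A nominal 5% test thus rejects about 7.5% of the time.

There are two simple remedies. One is to refrain from rejecting when the cap binds, which preserves Theorem 3.1. The other is to use $g(x)=1/\bar n+x/h$. This rule is exact under the conditions of Theorem 3.2, and it stops by $\bar n$ unless the estimated compliance rate is negative at that point.

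### 5.3 Choosing what to monitor

The SAT regression estimates a first stage in every stratum, and it is tempting to continue until all of them have the right sign. This stopping region is convex, but it is no longer planar.

Consider the analog of (4.1) with $K$ identical strata. The first stages are $X_s(t)=\mu t+B_s(t)$, with independent Brownian motions $B_s$, and $B=K^{-1/2}\sum_sB_s$.

**Theorem 5.2 (Separate monitoring).** *Let $\tau=\inf\{t\ge1:\min_sX_s(t)\ge0\}$. For every $\rho\ne0$ and $\alpha\in(0,1)$,*

$$\lim_{K\to\infty}\ \liminf_{\mu\downarrow0}\Psi(\mu,\rho)=1.$$

Thus Theorem 3.1 does not extend to general convex regions for the vector of stratum-specific first stages.

## 6 Conclusions

Take-up is endogenous, so a sample size chosen from take-up can invalidate inference on the LATE even if no outcome is inspected. For the two-sided AR test under CAR, the valid shapes are exactly those for which the reciprocal of the target sample size is concave in estimated compliance. Recruiting a fixed number of estimated compliers is asymptotically exact, and it approaches the largest response to low compliance that any valid rule can have. A researcher who wants a stronger response with the same guarantee must change the test.

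## Appendix A

### A.1 Additional notation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and set $\pi_1(s)=\pi_A(s)$ and $\pi_0(s)=1-\pi_A(s)$. The index $k$ is often suppressed. Note that $\Omega(D)$ is bounded above uniformly in $Q$.

Define $\psi_\rho(r)\equiv P(|\rho r+\sqrt{1-\rho^2}Z|>z)$. This function is even and nondecreasing in $|r|$, and its mean under the standard normal distribution is $\alpha$. Hence $|T|$ in (4.1) is stochastically no larger than $|Z|$ whenever $|R|$ is, and it is distributed as $|Z|$ whenever $|R|$ is.

### A.2 Auxiliary results

**Lemma A.1.** *Let $Q_k$ satisfy $H_0$ and Assumptions 2.1–2.2, with $\rho_k\to\rho$. Let $\ell=\ell_k$ satisfy $\ell\,\Omega(D)\to\infty$. Then, weakly under locally uniform convergence on $[0,\infty)$,*

$$(B_k(t),\tilde B_k(t))\equiv\left(\frac{\Delta_{\lfloor\ell t\rfloor}(D)-c\lfloor\ell t\rfloor}{\sqrt{\ell\,\Omega(D)}},\ \frac{\Delta_{\lfloor\ell t\rfloor}(U)}{\sqrt{\ell\,\Omega(U)}}\right)\Rightarrow\big(B(t),\ \rho B(t)+\sqrt{1-\rho^2}B'(t)\big),$$

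*where $B$ and $B'$ are independent Brownian motions. If $N/\ell$ converges jointly with these processes to a function $\tau\in(0,\infty)$ of $B$, then $T_N\overset d\to T$ as in (4.1).*

*Proof.* We group observations by cell, as in Bugni et al. (2018). Let $\zeta^\xi_{a,s,j}$ be the $j$-th observation of $\xi$ in cell $(a,s)$, minus $E[\xi(a)|S=s]$. Condition on all strata and assignments. By Assumptions 2.1 and 2.2(a), the sequences $(\zeta^D_{a,s,j},\zeta^U_{a,s,j})_{j\geq 1}$ are i.i.d. within cells and independent across cells. Their laws do not depend on the conditioning variables, so they are also independent of strata and assignments.

Once all cells are nonempty,

$$\Delta_n(\xi)-n\theta_\xi=\sum_{i\le n}(\theta_\xi(S_i)-\theta_\xi)+\sum_{a,s}(2a-1)\frac{n(s)}{n_a(s)}\sum_{j\le n_a(s)}\zeta^\xi_{a,s,j}. \tag{A.1}$$

The time at which all cells become nonempty is finite and has a fixed law, so earlier values of $n$ are negligible.

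After division by $\sqrt{\Omega(\xi)}$, all summands in (A.1) have bounded variances. Pass to a subsequence along which their covariance matrices converge. The Lindeberg condition holds for $D$ because the summands are bounded and $\ell\,\Omega(D)\to\infty$. It holds for $U$ by Assumption 2.1(c) and $\theta_U(s)^2\le\Omega(U)/p(s)$. Donsker's theorem for triangular arrays therefore applies jointly to the independent partial sums.

At $n=\lfloor\ell t\rfloor$, we have $n_a(s)/\ell\to tp(s)\pi_a(s)$ locally uniformly. The ratios $n(s)/n_a(s)$ converge a.s. to $1/\pi_a(s)$, and they are bounded by a finite random variable with a fixed law. Replacing them by their limits changes the normalized processes by $o_p(1)$ on $[\epsilon,1/\epsilon]$. On $[0,\epsilon]$, Kolmogorov's inequality bounds the change by $O_p(\sqrt\epsilon)$. The limit is thus a bivariate Brownian motion, and (2.1) gives unit variances and correlation $\rho$.

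Kolmogorov's inequality, applied to the $\zeta^U$ and their centered squares, also gives $\hat\Omega_n(U)/\Omega(U)\overset p\to1$ uniformly over $\epsilon\ell\le n\le\ell/\epsilon$. Hence $T_N=\tilde B_k(N/\ell)/\sqrt{N/\ell}+o_p(1)$. The last claim follows because $B'(\tau)/\sqrt\tau$ is standard normal given $B$. ∎

**Lemma A.2 (Shuster, 1968).** *Let $u\ge0$ and $(u,v)\neq(0,0)$, and let $\sigma$ be the first time that $ut+vB(t)=1$. Then $\sigma<\infty$ a.s. and $B(\sigma)^2/\sigma\sim\chi^2_1$.*

*Proof.* The case $v=0$ is immediate. By symmetry, take $v>0$, and put $h=1/v$ and $\nu=u/v$. Then $B(\sigma)/\sqrt\sigma=r(\sigma)$, where $r(t)=(h-\nu t)/\sqrt t$. The passage time is finite and has density $ht^{-3/2}\phi(r(t))$.

Since $r'(t)=-(h+\nu t)/(2t^{3/2})$, the density of $r(\sigma)$ at $r(t)$ is $2h\,\phi(r(t))/(h+\nu t)$. If $\nu=0$, this is the half-normal density. If $\nu>0$, the time $t'=h^2/(\nu^2t)$ satisfies $r(t')=-r(t)$ and

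$$\frac h{h+\nu t}+\frac h{h+\nu t'}=1.$$

So $|r(\sigma)|$ is again half-normal. ∎

**Lemma A.3 (Convex stopping regions).** *Let $\mathcal C\subset[0,\infty)\times\mathbb R$ be nonempty, closed, and convex. Suppose that $(0,0)\notin\mathcal C$, and that $\mathcal C+(t,0)\subset\mathcal C$ for all $t\ge0$. Let $\tau=\inf\{t:(t,B(t))\in\mathcal C\}$. Then $0<\tau<\infty$ a.s. and*

$$P(|B(\tau)|>y\sqrt\tau)\le2\Phi(-y)\quad\text{for all }y>0.$$

*Proof.* The set $\mathcal C$ is closed, excludes the origin, and contains a horizontal ray. Continuity and recurrence of $B$ give $0<\tau<\infty$.

Let $\Pi=\{(t,x):x^2\le y^2t\}$. Its boundary consists of the branches $x=\pm y\sqrt t$. Every horizontal ray enters the interior of $\Pi$. If $\mathcal C$ meets neither branch, connectedness gives $\mathcal C\subset\Pi$, and the probability is zero.

Otherwise, take the earliest point of $\mathcal C$ on each branch that it meets. If there are two such points, let $L$ be the line through them. If there is one, let $L$ be the horizontal line through it. The line misses the origin, and it either crosses the positive $t$-axis or is horizontal. Thus $L=\{ut+vx=1\}$ with $u\ge0$. Let $L^-=\{ut+vx<1\}$. We claim that

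$$L\cap\Pi\subset\mathcal C\qquad\text{and}\qquad\mathcal C\cap L^-\subset\Pi. \tag{A.2}$$

The first inclusion holds because $L\cap\Pi$ is either a segment with endpoints in $\mathcal C$ or a horizontal ray starting in $\mathcal C$.

For the second, note that $L^-\cap\partial\Pi$ consists of the points on each branch that precede the chosen point, or of the whole branch if no point was chosen on it. This set is disjoint from $\mathcal C$. Suppose that $w\in\mathcal C\cap L^-$ lies outside $\Pi$. Choose $w'\in L$ in the interior of $\Pi$, so that $w'\in\mathcal C$. The segment $[w,w')$ lies in $\mathcal C\cap L^-$ and crosses $\partial\Pi$, a contradiction.

Now let $\sigma$ be the hitting time of $L$, and suppose that $(\sigma,B(\sigma))\in\Pi$. By (A.2), this point is in $\mathcal C$, so $\tau\le\sigma$. Either $\tau=\sigma$, or $(\tau,B(\tau))\in\mathcal C\cap L^-$. In both cases $(\tau,B(\tau))\in\Pi$. Therefore

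$$\{|B(\tau)|>y\sqrt\tau\}\subset\{|B(\sigma)|>y\sqrt\sigma\},$$

and Lemma A.2 completes the proof. ∎

**Lemma A.4.** *Let Assumption 2.2 hold. For a shape $G$ and $\lambda>0$, let*

$$\tau_\lambda=\inf\{t\geq\lambda:X(t)\ge0,\ tG(X(t)/t)\ge\lambda\},$$

*and let $\Psi_\lambda$ be its rejection probability. Then $\mathrm{AsySz}(G)\ge\Psi_\lambda(\mu,\rho)$ for all $\mu>0$ and $\rho\in[-1,1]$.*

*Proof.* Put $\omega=\sum_sp(s)/[\pi_0(s)\pi_1(s)]\ge4$, $\ell=\kappa/\lambda$, and $c=\mu\sqrt{\omega/(4\ell)}$. Let types be independent of strata, with always takers and never takers each having share $(1-c)/2$. Set

$$Y(d)=\beta_0d+\rho\iota+\sqrt{1-\rho^2}\,\varepsilon,$$

where $\iota=1$ for always takers, $\iota=-1$ otherwise, and $\varepsilon$ is an independent fair sign.

As $\kappa\to\infty$, we have $V[U]\to1$, $\Omega(U)\to\omega$, and $\Omega(D)\to\omega/4$, and the correlation tends to $\rho$. Since $|U|\le\sqrt2$, its fourth central moment is at most $8V[U]$. These distributions therefore belong to $\mathcal Q_\kappa$ for large $\kappa$.

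Take $\delta=\sqrt{\Omega(D)/\ell}$, and let $X_\kappa(t)=\Delta_{\lfloor\ell t\rfloor}(D)/\sqrt{\ell\,\Omega(D)}$. By Lemma A.1 and Skorokhod's representation, we may assume that $X_\kappa\to X$ locally uniformly a.s. The ratio $N/\ell$ is the first grid time $t=n/\ell$ at which $(t,X_\kappa(t))$ lies in the closed set

$$\mathcal R=\{(t,x):t\ge\lambda,\ x\ge0,\ tG(x/t)\ge\lambda\}.$$

Closedness gives $\liminf N/\ell\ge\tau_\lambda$. Also, $\tau_\lambda<\infty$ because $X(t)/t\to\mu$.

By the strong Markov property and the law of the iterated logarithm, there are times $t>\tau_\lambda$, arbitrarily close to $\tau_\lambda$, with $X(t)/t>X(\tau_\lambda)/\tau_\lambda$. At these times $(t,X(t))$ is interior to $\mathcal R$. Hence $N/\ell\to\tau_\lambda$. Lemma A.1 and the portmanteau theorem give the result. ∎

### A.3 Proofs of results in Section 3

*Proof of Theorem 3.1.* It suffices to show that every subsequence has a further subsequence along which the bound holds. We may assume that $\rho_k\to\rho$.

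*Step 1: Rescale the boundary.* For $t\ge n_0$, let $b(t)=\inf\{x:t\,g(x/t)\ge1\}\in[-\infty,\infty]$. For $t<n_0$, let $b(t)=\infty$. Then $N$ is the first $n$ with $\Delta_n(D)\ge b(n)$.

The function $(t,x)\mapsto t\,g(x/t)$ is concave, so $b$ has a convex epigraph. Right-continuity gives $g(0)\ge0$. By concavity, $t\,g(x/t)$ is then nondecreasing in $t$, so $b$ is nonincreasing.

The centered boundary $e(t)=(b(t)-ct)/\sqrt{\Omega(D)}$ has the same two properties. Define

$$\ell=\inf\{t>0:e(t)\le\sqrt t\}\in[n_0,\infty),\qquad e_k(t)=e(\ell t)/\sqrt\ell.$$

By monotonicity, $e_k\ge1$ on $(0,1)$ and $e_k\le1$ on $(1,\infty)$. Moreover, $\ell\,\Omega(D)\to\infty$, and $N$ is the first $n$ with $B_k(n/\ell)\ge e_k(n/\ell)$.

*Step 2: Pass to a limiting region.* By Helly's selection theorem, along a subsequence, $e_k$ converges pointwise in $[-\infty,\infty]$ to a nonincreasing function $e_\infty$. The set $\{(t,x):x>e_\infty(t)\}$ inherits convexity. Its closure $\mathcal C$ contains $[1,\infty)^2$, excludes the origin, and is stable under rightward shifts. So Lemma A.3 applies to it. Monotonicity also gives

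$$(t,x)\in\mathcal C\iff x\ge e_\infty(t')\ \text{ for all }t'>t. \tag{A.3}$$

Let $\tau$ be the hitting time of $\mathcal C$.

*Step 3: Show that $N/\ell\to\tau$.* Use Skorokhod's representation in Lemma A.1. By the strong Markov property, there are times $t>\tau$, arbitrarily close to $\tau$, with $B(t)>B(\tau)$. For such $t$, (A.3) gives $B(t)>e_\infty(t)$. For large $k$, it follows that

$$B_k(\lceil\ell t\rceil/\ell)>e_k(t)\ge e_k(\lceil\ell t\rceil/\ell).$$

Thus $\limsup N/\ell\le\tau$.

Conversely, let $t^*$ be a limit point of $N/\ell$, and let $t'>t^*$. Along the relevant subsequence, $B_k(N/\ell)\ge e_k(N/\ell)\ge e_k(t')$ eventually. Hence $B(t^*)\ge e_\infty(t')$. By (A.3), $(t^*,B(t^*))\in\mathcal C$, so $t^*\ge\tau$.

*Step 4: Conclude.* Lemma A.1 gives $T_N\overset d\to T$. By Lemma A.3 and Section A.1, $|T|$ is stochastically no larger than $|Z|$. Therefore $\limsup P(|T_N|>z)\le P(|T|\ge z)\le\alpha$. ∎

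*Proof of Theorem 3.2.* In the preceding proof, $\ell$ is now the first $t\ge n_0$ with

$$(u+vc)t+v\sqrt{\Omega(D)t}\ge1.$$

The left side tends to zero at $t=n_0$. So, for large $k$, equality holds at $\ell$. This implies that $(u+v)\ell$ is bounded away from zero, and hence that $n_0/\ell\to0$.

The rescaled stopping region is $\{t\ge n_0/\ell,\ u'_kt+v'_kx\ge1\}$, where $u'_k=(u+vc)\ell$ and $v'_k=v\sqrt{\ell\,\Omega(D)}$ are nonnegative and sum to one. Along a subsequence they converge to some $(u',v')$, and $\mathcal C=\{t\geq 0,\ u't+v'x\ge1\}$. Lemma A.2 and Section A.1 give $T^2\sim\chi^2_1$. ∎

### A.4 Proofs of results in Section 4

*Proof of Theorem 4.1.* *Step 1: Show that $E_\mu[R^2]\le1$.* For $|\rho|<1$,

$$\psi_\rho(r)=\Phi\left(\frac{\rho r-z}{\sqrt{1-\rho^2}}\right)+\Phi\left(\frac{-\rho r-z}{\sqrt{1-\rho^2}}\right).$$

A Taylor expansion shows that, as $\rho\to0$,

$$0\le\frac{\psi_\rho(r)-\psi_\rho(0)}{\rho^2}\to z\phi(z)r^2,\qquad\frac{\alpha-\psi_\rho(0)}{\rho^2}\to z\phi(z).$$

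The law of $R$ does not depend on $\rho$, and $E_\mu[\psi_\rho(R)]\le\alpha$ by hypothesis. Fatou's lemma gives $E_\mu[R^2]\le1$.

*Step 2: Show that $f$ is concave.* Fix $\mu_*>0$. Since $\tau$ is finite under every positive drift, the likelihood ratio of the stopped data under $\mu$ relative to $\mu_*$ is

$$\Lambda_\mu=\exp\{(\mu-\mu_*)X(\tau)-(\mu^2-\mu_*^2)\tau/2\}.$$

Write $R_\mu=(X(\tau)-\mu\tau)/\sqrt\tau$. Path by path,

$$\partial_\mu(\Lambda_\mu/\sqrt\tau)=\Lambda_\mu R_\mu,\qquad\partial_\mu^2(\Lambda_\mu/\tau)=\Lambda_\mu(R_\mu^2-1). \tag{A.4}$$

Integrate the second identity twice and take expectations under $\mu_*$, applying Tonelli's theorem to each of its two terms. For $0<\eta<\mu$, this gives

$$f(\mu+\eta)+f(\mu-\eta)-2f(\mu)=\int_{-\eta}^{\eta}(\eta-|y|)\,(E_{\mu+y}[R^2]-1)\,dy\le0.$$

So $f$ is measurable and midpoint concave, and therefore concave. A nonnegative concave function on $(0,\infty)$ satisfies $f(\mu/r)\ge f(\mu)/r$ for $r\ge1$. This proves (a).

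*Step 3: Prove (b).* The hypothesis of (b) implies that of (a), so $E_\mu|R|\le1$. The function

$$\rho\mapsto P_\mu(T>z)=E_\mu\Big[\Phi\big((\rho R-z)/\sqrt{1-\rho^2}\big)\Big]$$

has a local maximum at zero. By dominated convergence, its derivative there is $\phi(z)E_\mu[R]$. Thus $E_\mu[R]=0$ for every $\mu>0$. Integrating the first identity in (A.4) and applying Fubini's theorem shows that $E_\mu[\tau^{-1/2}]$ is constant. ∎

*Proof of Theorem 4.2.* If $G$ is concave, apply Theorem 3.1 with $n_0=\kappa$, $g(x)=G(x/\delta)/\kappa$ for $x\ge0$, and $g(x)=-\infty$ for $x<0$. Its condition holds because $n_0\Omega(D)\ge\sqrt\kappa$.

Conversely, suppose that $\mathrm{AsySz}(G)\le\alpha$. By Lemma A.4 and Theorem 4.1(a), the function $\mu\mapsto E_\mu[\lambda/\tau_\lambda]$ is concave for every $\lambda$.

Fix $0<\eta<\mu$. Since $X(t)/t\to\mu$ and $\tau_\lambda\ge\lambda$, almost surely

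$$G(\mu-\eta)\le\lambda/\tau_\lambda\le G(\mu+\eta)$$

for all large $\lambda$. By continuity of $G$ and bounded convergence, $E_\mu[\lambda/\tau_\lambda]\to G(\mu)$. Hence $G$ is concave on $(0,\infty)$, and by continuity on $[0,\infty)$. ∎

### A.5 Proofs of results in Section 5

*Proof of Theorem 5.1.* The first claim follows from Theorem 4.2. For the rest, use Lemma A.4 with $\rho=1$. Here $\tau_\lambda$ is the first $t\ge\lambda$ with $X(t)\ge\lambda^{1/\gamma}t^{1-1/\gamma}$.

Let $1<\gamma<2$, and let $t_*=\lambda^{2/(2-\gamma)}z^{-2\gamma/(2-\gamma)}$ be the time at which this boundary meets $z\sqrt t$. Suppose that $B$ exceeds the boundary at some $t_1\in[\lambda,t_*)$. Then $\tau_\lambda\le t_1$ for every $\mu>0$, and

$$R\ge z(t_*/t_1)^{1/\gamma-1/2}-\mu\sqrt{t_1}.$$

The right side exceeds $z$ for small $\mu$. By Fatou's lemma and Brownian scaling,

$$\mathrm{AsySz}(G_\gamma)\ge P\big(B(t)>z\,t^{1-1/\gamma}\text{ for some }t\in[\lambda/t_*,1)\big).$$

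Letting $\lambda\to\infty$ gives the bound, since $\lambda/t_*\to0$.

For $\gamma=2$, take $\lambda>z^2$. By the law of the iterated logarithm, there is a.s. a time $t_1\ge\lambda$ with $B(t_1)>\sqrt{\lambda t_1}$. Then $R\ge\sqrt\lambda-\mu\sqrt{t_1}>z$ for small $\mu$. Fatou's lemma gives $\mathrm{AsySz}(G_2)=1$. ∎

*Proof of Theorem 5.2.* *Step 1: Bound the stopping time.* Let $t_j=K^{4j}$ for $j=1,\dots,3^K$, and let $\bar t$ be the last of these times. Let $J$ count those at which every $B_s$ is nonnegative, so that $E[J]=(3/2)^K$.

Two standard normal variables with correlation $r\in[0,1]$ are both nonnegative with probability $1/4+\arcsin(r)/(2\pi)\le(1+r)/4$. For distinct times $t_j$, the correlation is at most $K^{-2}$. By Chebyshev's inequality,

$$P(J=0)\le(2/3)^K+(1+K^{-2})^K-1\to0.$$

On $\{J>0\}$, we have $\tau\le\bar t$ for every $\mu>0$.

*Step 2: Keep the path away from the origin.* We claim that, for a small absolute constant $\epsilon>0$, with probability tending to one,

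$$\sum_s|B_s(t)|>\epsilon K\sqrt t\quad\text{for all }t\in[1,\bar t]. \tag{A.5}$$

If the inequality fails at some $t\in[1,2]$, then some $d=\lceil K/2\rceil$ coordinates are all at most $3\epsilon$ in absolute value. For $d\ge3$, a $d$-dimensional Brownian motion started at $x$ ever enters the ball of radius $r$ about the origin with probability at most $(r/\|x\|)^{d-2}$. Averaging over its position at time one, the probability for a given set of $d$ coordinates is at most

$$\frac{(3\epsilon\sqrt d)^{d-2}\,2^{1-d/2}}{\Gamma(d/2)}\le(C_0\epsilon)^{d-2},$$

where $C_0$ is an absolute constant.

There are at most $2^K$ sets of coordinates, and $[1,\bar t]$ is covered by $\lceil4\cdot3^K\log_2K\rceil$ dyadic intervals. Brownian scaling and a union bound prove (A.5) whenever $6\sqrt{C_0\epsilon}<1$.

*Step 3: Conclude.* At time $\tau$, each $B_s(\tau)\ge-\mu\tau$, so $B_s(\tau)\ge|B_s(\tau)|-2\mu\tau$. On the events of Steps 1 and 2,

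$$R\ge\epsilon\sqrt K-2\mu\sqrt{K\bar t}.$$

Let $\mu\downarrow0$ and then $K\to\infty$. The result follows because $\psi_\rho(r)\to1$ as $r\to\infty$ when $\rho\ne0$. ∎
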